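# Minimax Regret of Contextual Online Decision Making with Infinite-Dimensional Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Hu, Ai, Bates and Simchi-Levi (2025), the outcome of an action is drawn from an unknown mixture of known cumulative distribution functions (CDFs) indexed by a subset of $\mathbb R^d$. The utility of the action is a Lipschitz functional of this mixture. Under a $\gamma$-dominating eigendecay condition, they prove regret $\tilde O\big(\sqrt K\,T^{\frac{3\gamma+2}{2\gamma+4}}\big)$ with $K$ actions and ask for the minimax rate. We show that, for every $K$ up to an explicit power of $T$, this rate is

$$\Theta\Big(K^{\frac{g}{2+2g}}\,T^{\frac{1+2g}{2+2g}}\Big),\qquad g=\min\Big\{\gamma,\frac d{2d+1}\Big\},$$

with no logarithmic factor. Both exponents improve for every $\gamma$, and their worst case $T^{5/6}$ becomes $T^{\frac{4d+1}{6d+2}}$. The threshold $d/(2d+1)$ comes from the interaction between the monotonicity of a CDF and the smoothness of the basis. Our upper bound also holds for obliviously adversarial contexts. If the eigendecay condition is removed altogether, the same formula holds with $g=d/(d+2)$.

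## 1 Introduction

A clinic choosing a treatment, or a platform choosing an offer, often cares about the spread and the tails of the outcome as well as its mean. Hu et al. (2025) treat such objectives together. Their decision maker learns the whole conditional CDF by infinite-dimensional regression and ranks actions by a known functional of the estimate.

Their main theorem bounds the regret by $\tilde O\big(\sqrt K\,T^{\frac{3\gamma+2}{2\gamma+4}}\big)$, where $\gamma\in(0,1]$ measures the eigendecay of the design operators. They suspect that this is not optimal, and they leave lower bounds and adversarial contexts open. The answer cannot be read off from kernel bandits, because the features here are CDFs and the coefficient is a probability density. This leads to our question.

> *What is the smallest achievable regret in this model, and is it really governed by $\gamma$?*

Section 2 gives the model and the eigendecay that it forces. Section 3 analyzes the regression oracle, Section 4 presents the algorithm, and Section 5 gives the matching lower bound. All proofs are in the appendices.

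### 1.1 Related Works

**Contextual Bandits.** Inverse gap weighting is due to Abe and Long (1999). It underlies the reductions to regression of Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022), and Hu et al. use the latter.

When the utility functional is linear, the problem is a kernel contextual bandit. The method of Foster and Rakhlin with a tuned ridge oracle then gives $\tilde O\big(\sqrt K\,T^{\frac{1+2\gamma}{2+2\gamma}}\big)$, and that of Valko et al. (2013) gives $\tilde O\big(T^{\frac{1+\gamma}2}\big)$. So for fixed $K$ and small $\gamma$, our exponent is the one standard nonparametric theory predicts. We go beyond these bounds by replacing $\gamma$ with $g$ and $\sqrt K$ with $K^{g/(2+2g)}$, for all Lipschitz functionals. In finite dimensions, Jin (2026) shows that adaptively chosen contexts change the optimal dependence on $K$.

Our algorithm borrows three ideas:

- separate datasets for separate layers (Auer, 2002; Chu et al., 2011);
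- median elimination (Even-Dar et al., 2006);
- doubly exponential batch schedules (Cesa-Bianchi et al., 2013).

**Functional Regression.** Zhang et al. (2022) introduced linear regression of contextual CDFs and its ridge estimator. We analyze that estimator with the elliptical potential argument (see Abbasi-Yadkori et al., 2011) and an exchangeability argument as in Mourtada and Rosasco (2022).

**Eigenvalues of Integral Operators.** It is classical that smoothness of a kernel forces eigendecay (Reade, 1983; Kühn, 1987), and Theorem 1(ii) is a bound of that kind. Theorem 1(i) also uses monotonicity in the second variable.

### 1.2 Our Contributions

**The exact exponent: Eigendecay saturates.** For fixed $K$, the exponents of $T$ are as follows. Each entry in the last column is attained and is optimal.

| Assumptions | Hu et al. (2025) | This paper |
|---|---|---|
| Theirs, $\gamma\le \frac d{2d+1}$ | $\frac{3\gamma+2}{2\gamma+4}$ | $\frac{2\gamma+1}{2\gamma+2}$ |
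| Theirs, $\gamma\ge \frac d{2d+1}$ | $\frac{3\gamma+2}{2\gamma+4}$, up to $\frac56$ | $\frac{4d+1}{6d+2}<\frac23$ |
| No eigendecay or convexity condition | none | $\frac{3d+2}{4d+4}<\frac34$ |

**An optimal algorithm: Sharp dependence on the actions.** Under the assumptions of Hu et al., the factor $\sqrt K$ falls to $K^{g/(2+2g)}\le K^{1/6}$. The algorithm takes $T$ as input and handles obliviously adversarial contexts. For i.i.d. contexts it fits only $O(\log K\log\log T)$ regressions. It does not need their positive lower bound on the integral kernel.

**A lower bound: Hard instances made of CDFs.** Our instances satisfy every assumption of Hu et al., including convexity of the operator family. The bounds match up to constants when $K\le T^\kappa$, for an explicit $\kappa>0$. One range of larger $K$ remains open and is described in Section 6.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\mathbb I_y(s)=\mathbf 1\{y\le s\}$. Unmarked norms of functions are $L^2$ norms. The eigenvalues $\lambda_i(\cdot)$ are in nonincreasing order. Constants $c,C>0$ depend only on the parameters $d,R,L_0,M,\gamma,s_0$ below.

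## 2 Model Setup and Operator Eigendecay

### 2.1 Model Setup

**Functional Regression Model:** Let $\mathcal X$ be a context space and $\mathcal A$ a set of $K\ge2$ actions. We write $z=(x,a)$. Outcomes lie in a bounded Borel set $S\subset\mathbb R$ carrying a probability measure $m$. The index set $\Omega\subset\mathbb R^d$ is compact, lies in a cube of side $R$, and has Lebesgue measure $\nu(\Omega)=1$.

**Assumption 1.** A measurable function $\phi$ is known, and each $\phi(z,w,\cdot)$ is the CDF of an $S$-valued variable. The outcome at $z$ has CDF
$$F^*(z)=\int_\Omega\theta^*(w)\,\phi(z,w,\cdot)\,d\nu(w),$$
where $\theta^*$ is an unknown probability density with $\|\theta^*\|\le M$.

**Assumption 2.** $|\phi(z,w,s)-\phi(z,w',s)|\le L_0\|w-w'\|_\infty$ for all $z,w,w',s$.

**Decision-Making Model:** In round $t\in[T]$ the learner sees $x_t$, chooses $a_t$, and observes a fresh draw $y_t$ from $F^*(x_t,a_t)$. Contexts are *stochastic* if they are i.i.d. from an unknown law $Q$. They are *oblivious* if they form an arbitrary fixed sequence, and *adaptive* if they may depend on the past. The regret is
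$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_a\mathcal T(F^*(x_t,a))-\mathcal T(F^*(x_t,a_t))\Big].$$

**Assumption 3.** The known functional $\mathcal T:L^2(S,m)\to\mathbb R$ is $L$-Lipschitz, with $L>0$.

### 2.2 Operator Eigendecay

Define $A_z:L^2(\Omega,\nu)\to L^2(S,m)$ by $A_z\theta=\int\theta(w)\phi(z,w,\cdot)\,d\nu(w)$. The operator $\mathcal L^z=A_z^*A_z$ is positive and has trace at most one. Its kernel is $\mathcal K^z(w,w')=\int\phi(z,w,s)\phi(z,w',s)\,dm(s)$. Let $\mathbb L=\{\mathcal L^z:z\in\mathcal X\times\mathcal A\}$.

**Assumption 4.** For some $\gamma\in(0,1]$ there is a sequence $\tau_i=O(1/i)$ with $\sum_i\tau_i^\gamma\le s_0$ such that $\lambda_i(\Sigma)<\tau_i$ for all $i$ and all $\Sigma\in\operatorname{conv}\mathbb L$.

**Assumption 5.** The set $\mathbb L$ is convex.

Together, Assumptions 4 and 5 are exactly the $\gamma$-dominating eigendecay condition of Hu et al. They also require $\mathcal K^z\ge\eta>0$, which we do not. We call Assumptions 1–5 the *convex model* and Assumptions 1–4 the *general model*.

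Some decay is present before either of the last two assumptions is imposed.

**Theorem 1.** Under Assumptions 1 and 2, for every integer $l\ge1$:

(i) $\lambda_{3l}(\mathcal L^z)\le 2L_0R\;l^{-2-1/d}$ for every $z$;

(ii) $\lambda_{2l}(\Sigma)\le 4L_0^2R^2\;l^{-1-2/d}$ for every $\Sigma\in\operatorname{conv}\mathbb L$.

We therefore define the effective exponent
$$g=\begin{cases}\min\{\gamma,\ d/(2d+1)\}&\text{in the convex model},\\ \min\{\gamma,\ d/(d+2)\}&\text{in the general model}.\end{cases}$$

**Corollary 2.** In either model, for all $z_1,\dots,z_n$ and $\lambda>0$,
$$\log\det\Big(I+\lambda^{-1}\sum_{t=1}^n\mathcal L^{z_t}\Big)\le C(n/\lambda)^g.$$
Under Assumptions 1 and 2 alone, this holds with $g=d/(d+2)$.

Our upper bounds use Assumptions 2, 4 and 5 only through Corollary 2. They therefore also hold under Assumptions 1–3 alone, with $g=d/(d+2)$.

## 3 Functional Regression and Oracle Inequality

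### 3.1 Functional Regression

Given a possibly empty dataset $\{(z_t,y_t)\}_{t\le n}$ and $\lambda\ge1$, the ridge oracle computes
$$V_n=\lambda I+\sum_{t\le n}\mathcal L^{z_t},\qquad \hat\theta_n=V_n^{-1}\sum_{t\le n}A_{z_t}^*\mathbb I_{y_t},\qquad \hat F_n(z)=A_z\hat\theta_n.$$
We track two sources of error separately, the *width* and the *bias*:
$$\sigma_n(z)=\sqrt{\operatorname{tr}(A_zV_n^{-1}A_z^*)},\qquad \beta_n(z)=\lambda\|A_zV_n^{-1}\theta^*\|.$$
Neither formula involves the outcomes. The learner can compute the width but not the bias. Since $\|V_n^{-1/2}\theta^*\|\le M/\sqrt\lambda$,
$$\beta_n(z)\le M\sqrt\lambda\,\sigma_n(z).\tag{1}$$

### 3.2 Oracle Inequality

The first inequality concerns one query under a fixed design.

**Theorem 3.** Fix $z,z_1,\dots,z_n$ and let the outcomes be independent. Put $\xi=\|\hat F_n(z)-F^*(z)\|$. For every positive $\rho\ge\sigma_n(z)+\beta_n(z)$,
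$$\mathbb E\,\xi^2\le4\rho^2,\qquad \mathbb E\exp\big(\xi^2/(4\rho^2)\big)\le3.$$

The second controls widths and biases on average.

**Theorem 4.** (i) Every sequence $z_1,\dots,z_n$ satisfies
$$\sum_{t\le n}\sigma_{t-1}(z_t)^2\le C(n/\lambda)^g,\qquad \sum_{t\le n}\beta_{t-1}(z_t)^2\le2\lambda M^2.$$

(ii) If $z_1,\dots,z_{n+1}$ are i.i.d., then
$$\mathbb E\,\sigma_n(z_{n+1})^2\le C(n+1)^{g-1}\lambda^{-g},\qquad \mathbb E\,\beta_n(z_{n+1})^2\le\frac{\lambda M^2}{n+1}.$$

(iii) If each $z_t$ may depend on the past, then
$$\mathbb E\sum_{t\le n}\|\hat F_{t-1}(z_t)-F^*(z_t)\|^2\le2\lambda M^2+C(n/\lambda)^g.$$

## 4 Algorithm

Suppose we explore uniformly among $k$ actions for $n$ rounds. The bias may concentrate on a single action, where its square can be of order $k\lambda/n$. The noise need not pay this factor $k$, because we can postpone judging actions of large width. Balancing $k\lambda/n$ against $n^{g-1}\lambda^{-g}$ gives squared error $(k^g/n)^{1/(1+g)}$. The algorithm is built to attain this error without a union bound over actions.

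It works with a list of $K$ slots, each holding an action. In each of $H$ layers, a tournament of $J$ stages selects a winning slot. Slots that score poorly are then overwritten with the winner's action. Each *node* $(\ell,j)\in[H]\times[J]$ has its own dataset and ridge oracle. Nodes are ordered lexicographically.

**Parameters.** Set
$$\bar K=\min\{K,T^g\},\qquad \Lambda=1+\log(K/\bar K),\qquad \varepsilon=\Lambda^2(\bar K^g/T)^{\frac1{2+2g}}.$$
Let $k_1=K$ and $k_{j+1}=\lfloor3k_j/4\rfloor$, and let $J$ be the index with $k_J=1$. Define
$$r_j=\lceil k_j/4\rceil,\qquad \bar k_j=\min\{k_j,T^g\},\qquad p_j=\frac{\bar k_j^{g/2}}{\sum_{i\le J}\bar k_i^{g/2}},\qquad q_\ell=4^{-(1+g/2)^{H-\ell}/g},$$
where $H$ is the least positive integer that makes $q_1\le T^{-1/2}$. Note that $q_{H-i}\le4^{-1/g}2^{-i}$, so $\sum_\ell q_\ell\le1/2$. The sample budgets, ridge parameters and, for $\ell<H$, thresholds are
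$$n_{\ell j}=Tq_\ell p_j,\qquad \lambda_{\ell j}=\max\big\{1,(n_{\ell j}^g/k_j)^{\frac1{1+g}}\big\},\qquad u_\ell=L\varepsilon\,q_\ell^{-\frac1{2+2g}}q_{\ell+1}^{-\frac12}.$$

**Algorithm 1: Screening at a context $x$.** Let $b^1=(b^1_1,\dots,b^1_K)$ list all the actions. Break all ties by slot index. For $\ell=1,\dots,H$:

1. Set $I_{\ell1}=[K]$.
2. For $j=1,\dots,J$, use the oracle of node $(\ell,j)$ as follows.
   - For each $i\in I_{\ell j}$, compute the width $\sigma(x,b_i^\ell)$ and the value $\mathcal T(\hat F(x,b_i^\ell))$.
   - Let $W_{\ell j}$ consist of the $\min\{2r_j,k_j\}$ slots of $I_{\ell j}$ with the smallest widths.
   - Remove the $r_j$ slots of $W_{\ell j}$ with the smallest values, and record these values as their *scores*. What remains of $I_{\ell j}$ is $I_{\ell,j+1}$.
3. Call the slot removed at stage $J$ the *winner*.
4. If $\ell<H$, set $b_i^{\ell+1}=b_i^\ell$ when the score of slot $i$ is at least the winner's score minus $u_\ell$. Otherwise let $b_i^{\ell+1}$ be the winner's action.

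**Algorithm 2: Decision making.** Start with empty datasets, and label the rounds by one of two schedules.

- *Batched:* in order, each node $(\ell,j)$ labels $\lfloor n_{\ell j}\rfloor$ consecutive rounds. The remaining rounds are labelled "exploit".
- *Randomized:* independently, each round is labelled $(\ell,j)$ with probability $q_\ell p_j$, and "exploit" with the remaining probability.

In a round labelled $(\ell,j)$, run Algorithm 1 at $x_t$ until $I_{\ell j}$ is known. Play $b_i^\ell$ for a uniformly random $i\in I_{\ell j}$, and add the observation to the dataset of that node only. In an exploit round, run all of Algorithm 1 and play the winner of layer $H$.

**Theorem 5.** In either model, run Algorithm 2 with the batched schedule for stochastic contexts, or the randomized schedule for oblivious contexts. For all $K,T\ge2$,
$$\mathbb E\,\mathrm{Reg}(T)\le C\,L\,\Lambda^2\,\bar K^{\frac g{2+2g}}\,T^{\frac{1+2g}{2+2g}}.$$
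The batched schedule fits at most $HJ=O(\log K\log\log T)$ regressions.

For $K\le T^g$ we have $\Lambda=1$, so the bound contains no logarithm. For larger $K$ it equals $CL\Lambda^2T^{(1+g)/2}$. In the first range the exponent of $T$ is $\frac12+\frac g{2+2g}$, while that of Hu et al. is $\frac12+\frac\gamma{2+\gamma}$. A learner who does not know $\gamma$ can use $\gamma=1$. In the convex model this gives $T^{\frac{4d+1}{6d+2}}$ for fixed $K$, in place of their $T^{5/6}$.

The same exponent of $T$ is attainable against adaptive contexts. This follows by combining our oracle with the SquareCB algorithm of Foster and Rakhlin (2020).

**Proposition 6.** In either model with adaptive contexts, there is an algorithm with
$$\mathbb E\,\mathrm{Reg}(T)\le CL\sqrt K\,T^{\frac{1+2g}{2+2g}}.$$

## 5 Minimax Lower Bound

Let $\kappa=g$ in the general model and $\kappa=\min\{g,\frac{1-2g}{3g}\}$ in the convex model. Then $\kappa>0$, and $\kappa=g$ whenever $g\le1/3$.

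**Theorem 7.** Fix either model, and fix $d\ge1$, $\gamma\in(0,1]$, $M>1$, $s_0>1$ and $L_0,L>0$. Let $K\ge2$ and $T\ge2^{1/\kappa}$. There are a basis on $\Omega=[0,1]^d$, a linear functional $\mathcal T$ and a context law $Q$ that satisfy the assumptions of the model and $\mathcal K^z\ge1/16$, with the following property. Every algorithm, even one that knows $Q$, has
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,L\,\min\{K,T^\kappa\}^{\frac g{2+2g}}\,T^{\frac{1+2g}{2+2g}}$$
for some $\theta^*$ allowed by Assumption 1.

The main obstacle is Assumption 5: every mixture of the hard operators must itself come from a family of CDFs. We meet it by arranging the hard features in a pointwise increasing chain. A Kashin-type sign matrix keeps the alternative coefficients nonnegative without a logarithmic loss.

Define the minimax regret by taking the worst case over all instances with the given parameters and $R\ge1$. The basis and the sequence $(\tau_i)$ belong to the instance. Theorems 5 and 7 give our main conclusion.

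**Corollary 8.** In either model, with parameters as in Theorem 7 and $2\le K\le T^\kappa$, the minimax expected regret for stochastic or oblivious contexts is
$$\Theta\Big(L\,K^{\frac g{2+2g}}\,T^{\frac{1+2g}{2+2g}}\Big).$$
If $\kappa=g$ and $K>T^g\ge2$, it lies between $cLT^{(1+g)/2}$ and $CL\Lambda^2T^{(1+g)/2}$.

## 6 Conclusion and Discussion

For fixed $K$, we have determined the minimax regret in the model of Hu et al. up to constants, for stochastic, oblivious and adaptive contexts. The parameter $\gamma$ governs the rate only below $d/(2d+1)$. For stochastic and oblivious contexts, the dependence on $K$ is also sharp when $K\le T^\kappa$. Two questions remain.

**Very large action sets in the convex model:** If $g>1/3$ and $K>T^{(1-2g)/(3g)}$, Theorem 7 gives only $\Omega(T^{2/3})$, which does not match Theorem 5. This polynomial gap does not arise when $d=1$, when $\gamma\le1/3$, or in the general model.

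**Actions under adaptive contexts:** We do not know the optimal power of $K$ in Proposition 6. The results of Jin (2026) suggest that it may exceed the oblivious one.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
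- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- H. Hu, R. Ai, S. Bates and D. Simchi-Levi. Contextual online decision making with infinite-dimensional functional regression. arXiv:2501.18359, 2025.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat., 1977.
- T. Kühn. Eigenvalues of integral operators with smooth positive definite kernels. Arch. Math., 1987.
- J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. C. R. Math., 2022.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- J. Reade. Eigenvalues of positive definite kernels. SIAM J. Math. Anal., 1983.
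- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- Q. Zhang, A. Makur and K. Azizzadenesheli. Functional linear regression of cumulative distribution functions. arXiv:2205.14545, 2022.

## A Useful Math Theorems

**Fact A.1 (Schmidt's approximation theorem).** If $A$ is Hilbert–Schmidt and $B$ has rank at most $k$, then $\sum_{i>k}\lambda_i(A^*A)\le\|A-B\|_{\rm HS}^2$. In particular, if $\Sigma$ is positive and trace class and $\Pi$ is an orthogonal projection of rank at most $k$, then
$$\sum_{i>k}\lambda_i(\Sigma)\le\operatorname{tr}\big((I-\Pi)\Sigma(I-\Pi)\big).$$

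**Fact A.2 (Pinelis, 1994, Theorem 3.5).** Let $Z_t$ be independent centered vectors in a separable Hilbert space, with $\|Z_t\|\le c_t$ and $\sum_tc_t^2\le\sigma^2$. Then $\mathbb P(\|\sum_tZ_t\|>u\sigma)\le2e^{-u^2/2}$ for all $u\ge0$.

**Fact A.3 (Symmetrization and contraction; Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9).** For i.i.d. bounded vectors $h_i\in\mathbb R^r$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_{\|y\|_2\le1}\Big(\mathbb E|\langle h_1,y\rangle|-\frac1n\sum_{i\le n}|\langle h_i,y\rangle|\Big)\le2\,\mathbb E\Big\|\frac1n\sum_{i\le n}\epsilon_ih_i\Big\|_2.$$

**Fact A.4 (Foster and Rakhlin, 2020).** Let $v,\hat v\in\mathbb R^K$ and $\varsigma>0$, and let $\hat a$ maximize $\hat v$. Put $p_a=1/(K+\varsigma(\hat v_{\hat a}-\hat v_a))$ for $a\ne\hat a$, and give the remaining mass to $\hat a$. Then
$$\max_av_a-\sum_ap_av_a\le\frac{2K}\varsigma+\frac\varsigma4\sum_ap_a(\hat v_a-v_a)^2.$$
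They state this for losses in $[0,1]$. The form above follows by an affine change of scale.

## B Proofs in Section 2

**Lemma B.1.** Fix $z$ and write $\phi(w,s)=\phi(z,w,s)$. Suppose $\Omega$ is partitioned into at most $N$ measurable cells. Suppose each cell $E$ has a point $w_E$ with $|\phi(w,s)-\phi(w_E,s)|\le\alpha$ for all $w\in E$ and $s\in S$. Then, for every integer $l\ge1$,
$$\sum_{i>N+l}\lambda_i(\mathcal L^z)\le\alpha/l.$$

*Proof.* Compose $\phi(w,\cdot)$ with the quantile function of $m$. This preserves monotonicity and the kernel $\mathcal K^z$, so we may take $m$ to be Lebesgue measure on $(0,1)$.

For $w\in E$, put $D(w,s)=\phi(w,s)-\phi(w_E,s)$. Split $(0,1)$ into $l$ equal intervals, and let $o_1,\dots,o_l$ be the oscillations of $D(w,\cdot)$ on them. Each $o_i$ is at most $2\alpha$. Their sum is at most $2$, because $D(w,\cdot)$ is a difference of two monotone $[0,1]$-valued functions.

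Let $\bar D(w,\cdot)$ be obtained by averaging $D(w,\cdot)$ over each interval. Then
$$\|D(w,\cdot)-\bar D(w,\cdot)\|^2\le\frac1{4l}\sum_io_i^2\le\frac\alpha l.$$
The kernel $\sum_E\mathbf 1_E(w)\phi(w_E,s)+\bar D(w,s)$ has rank at most $N+l$. Integrate the last display over $w$ and apply Fact A.1. ∎

**Proof of Theorem 1.** Let $p=\lfloor l^{1/d}\rfloor\ge l^{1/d}/2$. A grid divides $\Omega$ into at most $p^d\le l$ cells of sup-norm diameter at most $R/p$. On each cell, $\phi(z,\cdot,s)$ varies by at most $\alpha=2L_0Rl^{-1/d}$. Lemma B.1 gives
$$l\,\lambda_{3l}(\mathcal L^z)\le\sum_{i>2l}\lambda_i(\mathcal L^z)\le\alpha/l,$$
which is (i).

Let $\Pi$ project onto the functions that are constant on each cell. Then
$$\operatorname{tr}\big((I-\Pi)\mathcal L^z(I-\Pi)\big)=\int\|(I-\Pi)\phi(z,\cdot,s)\|^2dm(s)\le\alpha^2.$$
The left side is linear in $\mathcal L^z$, so the bound extends to $\operatorname{conv}\mathbb L$. Fact A.1 gives $l\lambda_{2l}(\Sigma)\le\alpha^2$, which is (ii). ∎

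**Proof of Corollary 2.** Let $\Sigma=n^{-1}\sum_t\mathcal L^{z_t}$. We claim that $\lambda_i(\Sigma)\le Ci^{-1/g}$.

If $g=\gamma$, Assumption 4 gives $i\lambda_i(\Sigma)^\gamma\le\sum_{j\le i}\tau_j^\gamma\le s_0$. Otherwise use Theorem 1, monotonicity of the eigenvalues, and $\lambda_1\le1$. Part (ii) always applies. Part (i) applies in the convex model, where $\Sigma\in\mathbb L$.

The log-determinant is therefore at most
$$\int_0^\infty\log\big(1+(Cn/\lambda)u^{-1/g}\big)du=(Cn/\lambda)^g\int_0^\infty\log(1+u^{-1/g})\,du.$$
The last integral is finite because $g<1$. ∎

## C Proofs in Section 3

Write $A_t=A_{z_t}$, $U_n=V_n-\lambda I$ and $\zeta_t=\mathbb I_{y_t}-F^*(z_t)$. Each $\zeta_t$ is conditionally centered and has norm at most one. Moreover,
$$V_n(\hat\theta_n-\theta^*)=-\lambda\theta^*+\sum_{t\le n}A_t^*\zeta_t.\tag{2}$$

**Proof of Theorem 3.** Let $B_t=A_zV_n^{-1}A_t^*$. By (2), $\xi\le\beta_n(z)+\|\sum_tB_t\zeta_t\|$. Also,
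$$\sum_t\|B_t\|_{\rm HS}^2=\operatorname{tr}(A_zV_n^{-1}U_nV_n^{-1}A_z^*)\le\sigma_n(z)^2.$$
For $u\ge1$, the event $\xi>u\rho$ implies $\|\sum_tB_t\zeta_t\|>u\sigma_n(z)$. Fact A.2 then gives $\mathbb P(\xi>u\rho)\le2e^{-u^2/2}$. This bound is trivial for $u<1$. Integrating it gives both claims. ∎

**Proof of Theorem 4.** (i) Let $G_t=A_tV_{t-1}^{-1}A_t^*$. Since $\lambda\ge1$, we have $\operatorname{tr}G_t=\sigma_{t-1}(z_t)^2\le1$. Adding $z_t$ multiplies $\det(I+U_{t-1}/\lambda)$ by
$$\det(I+G_t)\ge1+\operatorname{tr}G_t\ge e^{\operatorname{tr}G_t/2}.$$
Corollary 2 now gives the bound on the widths.

By the Woodbury identity and $G_t\preceq I$,
$$V_{t-1}^{-1}-V_t^{-1}=V_{t-1}^{-1}A_t^*(I+G_t)^{-1}A_tV_{t-1}^{-1}\succeq\tfrac12V_{t-1}^{-1}A_t^*A_tV_{t-1}^{-1}.\tag{3}$$
Hence $\beta_{t-1}(z_t)^2\le2\lambda^2\langle\theta^*,(V_{t-1}^{-1}-V_t^{-1})\theta^*\rangle$. The sum telescopes to at most $2\lambda M^2$.

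(ii) Write $A=A_{n+1}$, $V=V_{n+1}$ and $U=U_{n+1}$. The operator $V$ is a symmetric function of the $n+1$ points, and $V\preceq2V_n$. By exchangeability and $x/(1+x)\le\log(1+x)$,
$$\mathbb E\,\sigma_n(z_{n+1})^2\le2\,\mathbb E\operatorname{tr}(AV^{-1}A^*)=\frac{2\,\mathbb E\operatorname{tr}(UV^{-1})}{n+1}\le\frac{2\,\mathbb E\log\det(I+U/\lambda)}{n+1}.$$
Corollary 2 gives the first claim.

Next, $AV_n^{-1}=(I+G_{n+1})AV^{-1}$. Therefore
$$\mathbb E\,\beta_n(z_{n+1})^2\le4\lambda^2\,\mathbb E\|AV^{-1}\theta^*\|^2=\frac{4\lambda^2}{n+1}\mathbb E\langle\theta^*,V^{-1}UV^{-1}\theta^*\rangle\le\frac{\lambda M^2}{n+1}.$$
The last step uses $x/(x+\lambda)^2\le1/(4\lambda)$.

(iii) Let $b_t=V_t(\hat\theta_t-\theta^*)$ and $\Phi_t=\langle b_t,V_t^{-1}b_t\rangle$. By (2), $b_t=b_{t-1}+A_t^*\zeta_t$. Conditionally on the past and $z_t$, the cross term vanishes. Then (3) and $V_t^{-1}\preceq V_{t-1}^{-1}$ give
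$$\mathbb E[\Phi_t\mid\text{past},z_t]\le\Phi_{t-1}-\tfrac12\|\hat F_{t-1}(z_t)-F^*(z_t)\|^2+\sigma_{t-1}(z_t)^2.$$
Sum over $t$, and use $\Phi_0\le\lambda M^2$, $\Phi_n\ge0$ and part (i). ∎

## D Proofs in Section 4

**Proof of Theorem 5.** Rescale so that $L=1$. Any two true utilities then differ by at most one. For a real random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

*Step 1: A test run.* We analyze one complete run of Algorithm 1, defined as follows.

- Under the batched schedule, use a fresh context $x\sim Q$ and the final datasets.
- Under the randomized schedule, draw an independent uniform $t\in[T]$. Use $x=x_t$ and the datasets held before round $t$.

In this run, let $v_i^\ell=\mathcal T(F^*(x,b_i^\ell))$ and $\mu_\ell=\max_iv_i^\ell$. Let $v_\circ^\ell$ be the true utility of the winner of layer $\ell$. Then $\mu_1\ge\dots\ge\mu_H$, and $\mu_1$ is the optimal utility at $x$.

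Let $\pi_{\ell j}\le q_\ell p_j$ and $\pi_0$ be the expected fractions of rounds labelled $(\ell,j)$ and "exploit". They sum to one, and
$$\frac{\mathbb E\,\mathrm{Reg}(T)}T=\sum_{\ell,j}\pi_{\ell j}\,\mathbb E\Big[\frac1{k_j}\sum_{i\in I_{\ell j}}(\mu_1-v_i^\ell)\Big]+\pi_0\,\mathbb E[\mu_1-v_\circ^H].\tag{4}$$
Under the randomized schedule, this holds because the label of a round is independent of the past. Under the batched schedule, it holds because each round uses only completed datasets, which are independent of its context.

*Step 2: Conditional independence.* Generate each outcome by applying its quantile function to an independent uniform variable. Generate each exploratory slot from an independent uniform rank in $[k_j]$.

Let $\mathcal G_{\ell j}$ be the σ-field generated by:

- all contexts, labels and ranks;
- the test context or test time;
- the uniform variables of all rounds labelled by nodes before $(\ell,j)$.

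Algorithm 1 computes $b^\ell$ and $I_{\ell j}$ from earlier nodes only. By induction over nodes, all context–action pairs stored at $(\ell,j)$ are therefore $\mathcal G_{\ell j}$-measurable. In the test run, so are $b^\ell$, $I_{\ell j}$, this node's widths $\sigma_i$ and biases $\beta_i$, and $W_{\ell j}$. Given $\mathcal G_{\ell j}$, the outcomes stored at the node are independent and have their correct laws. Thus Theorem 3 applies conditionally to every slot of $W_{\ell j}$, with radius
$$\rho_{\ell j}=\max_{i\in W_{\ell j}}(\sigma_i+\beta_i).$$
If this radius is zero, the corresponding errors vanish and the bounds on them below are trivial.

*Step 3: The radius.* Fix a node and drop its indices. Let $\bar\sigma^2$ and $\bar\beta^2$ be the averages of $\sigma_i^2$ and $\beta_i^2$ over $I$. We claim that
$$\mathbb E\bar\sigma^2\le Cn^{g-1}\lambda^{-g},\qquad \mathbb E\bar\beta^2\le2\lambda M^2/n.\tag{5}$$

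Under the batched schedule, condition on the earlier datasets. The node's design points are then i.i.d., with the law of a fresh context and the action in a uniform slot of $I$. Theorem 4(ii) and $\lfloor n\rfloor+1\ge n$ give (5).

Under the randomized schedule, each round goes to the node with probability $n/T$, independently of the past. So $n\mathbb E\bar\sigma^2$ and $n\mathbb E\bar\beta^2$ are the expectations of the two sums in Theorem 4(i), taken over the node's dataset. That dataset has expected size $n$, and Jensen's inequality gives (5).

At least $k-|W|+1\ge k/4$ slots have width no smaller than $\max_W\sigma_i$. Hence $\max_W\sigma_i^2\le4\bar\sigma^2$. There are now two cases.

- If $k\le n^g$, use $\rho^2\le8\bar\sigma^2+2k\bar\beta^2$. With $\lambda=(n^g/k)^{1/(1+g)}$, (5) gives $\mathbb E\rho^2\le C(k^g/n)^{1/(1+g)}$. Here $k=\bar k$, since $n\le T$.
- If $k>n^g$, then $\lambda=1$, and (1) gives $\mathbb E\rho^2\le Cn^{g-1}=C((n^g)^g/n)^{1/(1+g)}$. Here $n^g\le\bar k$.

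In both cases,
$$\|\rho_{\ell j}\|_2\le C(\bar k_j^g/n_{\ell j})^{\frac1{2+2g}}.$$

Put $\chi_j=\bar k_j/\bar K$. It equals one for at most $4\Lambda$ indices. After those, it shrinks by a factor of $3/4$ or less at each step. Thus $\sum_j\chi_j^a=O(\Lambda)$ for each fixed $a>0$, and $\chi_j^{g/2}/(C\Lambda)\le p_j\le\chi_j^{g/2}$. It follows that
$$e_\ell:=\sum_j\|\rho_{\ell j}\|_2\le C\Big(\frac{\Lambda\bar K^g}{Tq_\ell}\Big)^{\frac1{2+2g}}\sum_j\chi_j^{\frac g{4+4g}}\le C\Lambda^{-1/2}\varepsilon\,q_\ell^{-\frac1{2+2g}}.\tag{6}$$
Since $\log(3K/k_j)\le\log(3K/\bar K)+\log(1/\chi_j)$, we also have
$$\sum_jp_j\sqrt{\log(3K/k_j)}\le C\sqrt\Lambda+\sum_j\chi_j^{g/2}\sqrt{\log(1/\chi_j)}\le C\sqrt\Lambda.\tag{7}$$

*Step 4: One tournament.* Fix $\ell$ and drop it from the slot notation. For $i\in W_j$, let $\xi_{ji}$ be the $L^2(S,m)$ error of the stage-$j$ estimate for slot $i$. For other $i$, put $\xi_{ji}=0$. Define
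$$Y_i=\sum_j\xi_{ji},\qquad X=\mu_\ell-v_\circ+\xi_{J\circ},$$
where $\circ$ denotes the winning slot. By Assumption 3, the score of slot $i$ is within $Y_i$ of $v_i$. The winner's score is within $X$ of $\mu_\ell$.

Consider a stage $j<J$, at which $|W_j|=2r_j$. Let $i'$ be the best slot of $I_j$, which is $\mathcal G_{\ell j}$-measurable. If $i'$ is removed, each of the $r_j$ survivors $i\in W_j$ satisfies $v_{i'}-v_i\le\xi_{ji'}+\xi_{ji}$. So, whether or not it is removed,
$$\max_{I_j}v_i-\max_{I_{j+1}}v_i\le\xi_{ji'}+\frac1{r_j}\sum_{i\in W_j}\xi_{ji}.$$
By Theorem 3, the right side has conditional $L^2$ norm at most $6\rho_{\ell j}$. The winner is $\mathcal G_{\ell J}$-measurable, and the best slot $i^*$ of the whole list is $\mathcal G_{\ell1}$-measurable. Summing over stages gives
$$\|X\|_2\le6e_\ell,\qquad\|Y_{i^*}\|_2\le2e_\ell.\tag{8}$$

Now let $I\subset[K]$ be any random set of fixed size $k$, possibly depending on all the outcomes. By Jensen's inequality and Theorem 3,
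$$\exp\mathbb E\Big[\frac1k\sum_{i\in I}\frac{\xi_{ji}^2}{4\rho_{\ell j}^2}\,\Big|\,\mathcal G_{\ell j}\Big]\le\frac1k\sum_{i=1}^K\mathbb E\Big[e^{\xi_{ji}^2/(4\rho_{\ell j}^2)}\,\Big|\,\mathcal G_{\ell j}\Big]\le\frac{3K}k.$$
Take logarithms, apply Cauchy–Schwarz, and sum over $j$. This gives
$$\mathbb E\Big[\frac1k\sum_{i\in I}Y_i\Big]\le2e_\ell\sqrt{\log(3K/k)}.\tag{9}$$

*Step 5: The next list.* Let $\ell<H$. A slot that keeps its action has score at least $\mu_\ell-X-u_\ell$. An overwritten slot has new utility $v_\circ\ge\mu_\ell-X$. So every slot satisfies
$$\mu_\ell-v_i^{\ell+1}\le u_\ell+X+Y_i.\tag{10}$$

The winner's action stays in the list, so $\mu_\ell-\mu_{\ell+1}\le X$. This difference is zero unless $i^*$ is overwritten, which requires $X+Y_{i^*}>u_\ell$. By (8),
$$\mathbb E[\mu_\ell-\mu_{\ell+1}]\le\frac{\mathbb E[X(X+Y_{i^*})]}{u_\ell}\le\frac{48e_\ell^2}{u_\ell}.\tag{11}$$

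*Step 6: Summation.* Layer 1 contributes at most $q_1$ to (4). For later layers, write
$$\mu_1-v_i^{\ell+1}\le(\mu_1-\mu_H)+(\mu_\ell-v_i^{\ell+1}).$$
Split the exploit term at $\mu_H$ in the same way. The total weight on $\mu_1-\mu_H$ is at most one. Combining (7)–(11),
$$\frac{\mathbb E\,\mathrm{Reg}(T)}T\le q_1+6e_H+\sum_{\ell<H}\Big[\frac{48e_\ell^2}{u_\ell}+q_{\ell+1}\big(u_\ell+C\sqrt\Lambda\,e_\ell\big)\Big].$$
By (6) and $q_\ell=q_{\ell+1}^{1+g/2}$, the $\ell$-th bracket is at most
$$C\varepsilon\,q_\ell^{-\frac1{2+2g}}q_{\ell+1}^{\frac12}=C\varepsilon\,q_{\ell+1}^{\frac g{4+4g}}.$$
These terms sum to at most $C\varepsilon$, because $q_{H-i}\le2^{-i}$. Also $q_1\le T^{-1/2}\le\varepsilon$ and $e_H\le C\varepsilon$. Hence $\mathbb E\,\mathrm{Reg}(T)\le CT\varepsilon$, which is the stated bound.

Finally, $J=O(\log K)$ and $H=O(\log\log T)$ by their definitions, and the batched schedule fits each node once. ∎

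**Proof of Proposition 6.** Use one ridge oracle on all past data, with $\lambda=T^{g/(1+g)}$, so that $(T/\lambda)^g=\lambda$. Draw $a_t$ from the distribution of Fact A.4 with $\hat v_a=\mathcal T(\hat F_{t-1}(x_t,a))$. By Assumption 3 and Theorem 4(iii), the expected regret is at most $2KT/\varsigma+C\varsigma L^2\lambda$. Take $\varsigma=L^{-1}\sqrt{KT/\lambda}$. ∎

## E Proofs in Section 5

The following lemma is a standard form of Kashin's (1977) phenomenon. We include a proof.

**Lemma E.1.** For every integer $r\ge1$ and $n=128r$, there are $h_1,\dots,h_n\in\{\pm1\}^r$ with this property. For each $y\in\mathbb R^r$, some $\xi\in\mathbb R^n$ satisfies
$$\sum_i\xi_i=0,\qquad\frac1n\sum_i\xi_ih_i=y,\qquad\|\xi\|_\infty\le4\|y\|_2.$$

*Proof.* Draw $n_0=64r$ independent uniform sign vectors. For a unit vector $y$, the variable $\langle h_1,y\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle h_1,y\rangle|\ge1/\sqrt3$.

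The right side of Fact A.3 is at most $2\sqrt{r/n_0}=1/4$. So some realization satisfies
$$\frac1{n_0}\sum_i|\langle h_i,y\rangle|\ge\frac{\|y\|_2}4\quad\text{for all }y.$$
The left side is the support function of the compact convex set $\{n_0^{-1}\sum_i\xi_ih_i:\|\xi\|_\infty\le1\}$. That set therefore contains the Euclidean ball of radius $1/4$. To make the coefficients sum to zero, append the vectors $-h_i$ with coefficients $-\xi_i$. ∎

**Proof of Theorem 7.** Take $S=[0,1]$ with Lebesgue measure, and let $\mathcal T(F)=L\int_0^1F(s)\,ds$. We will choose a small constant $c_1\le1/9$, and then a small constant $c_2$.

*Step 1: Parameters.* Let $k\ge2$ be the largest power of two not exceeding $\min\{K,T^\kappa\}$. Let $N$ be the smallest power of two that is at least $(kT)^{g/(1+g)}$. Since $k\le T^g$, we have $k\le N$. Put $\Delta=c_2\sqrt{N/T}$.

- *Case 1: the general model, or the convex model with $g\le1/3$.* Set $r=N$ and $\alpha=c_1N^{(1-1/g)/2}$.
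- *Case 2: the convex model with $g>1/3$.* Let $r$ be the smallest power of two that is at least $N^{1/g-2}$, and set $\alpha=c_1/r$.

In Case 2, $0<1/g-2<1$ gives $r\le N$. Also, $k^{3g}\le T^{1-2g}$ gives $r\ge(kT)^{(1-2g)/(1+g)}\ge k$. So in both cases $k$ divides $r$, and $r$ divides $N$.

Using $g\le d/(d+2)$ in Case 1 and $g\le d/(2d+1)$ in Case 2, we obtain
$$\alpha\le c_1N^{-1/d},\qquad\alpha\sqrt r\ge\frac{c_1}{\sqrt2}N^{1-\frac1{2g}}.\tag{12}$$
In the convex model, both cases also give $\alpha\le1/(8r)$.

*Step 2: Features.* Let $P=N/r$, and take $n=128r$ and $h_1,\dots,h_n$ from Lemma E.1. Let $p=\lceil(128N)^{1/d}\rceil$. From the grid of side $1/p$ in $[0,1]^d$, choose $nP=128N$ distinct open cubes $E_{ui}$, for $u\in[P]$ and $i\in[n]$. With $w_{ui}$ the center of $E_{ui}$, define
$$\psi_{ui}(w)=(1-2p\|w-w_{ui}\|_\infty)_+.$$
Each bump has integral $\bar\psi=p^{-d}/(d+1)\ge c/N$.

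For each of the $N$ indices $\iota=(j,u)\in[r]\times[P]$, put
$$f_\iota=\frac38+\frac{j-1}{8r}+\alpha\Big(\sum_{u'<u}\sum_i\psi_{u'i}+\sum_i\frac{1+h_{ij}}2\,\psi_{ui}\Big).$$
The expression in parentheses lies in $[0,1]$, is $2p$-Lipschitz, and is nondecreasing in $u$. Hence $3/8\le f_\iota\le5/8$. By (12), $f_\iota$ is $L_0$-Lipschitz when $c_1$ is small.

In the convex model, $\alpha\le1/(8r)$. The functions $f_{(j,u)}$ are then pointwise nondecreasing in the lexicographic order of $(j,u)$.

*Step 3: Basis and contexts.* Let $s_\iota=\int f_\iota\,d\nu-1/4\in[1/8,3/8]$. Define a CDF that is zero for $s<0$, is one for $s\ge1$, and otherwise equals
$$\phi_\iota(w,s)=\begin{cases}1/4,&0\le s<s_\iota,\\ f_\iota(w),&s_\iota\le s<s_\iota+1/2,\\ 3/4,&s_\iota+1/2\le s<1.\end{cases}$$
Under a density $\theta$, its utility is
$$\frac L2\big(1+\langle\theta-1,f_\iota\rangle\big).\tag{13}$$
Its outcome takes four fixed values, with probabilities
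$$\tfrac14,\qquad\langle\theta,f_\iota\rangle-\tfrac14,\qquad\tfrac34-\langle\theta,f_\iota\rangle,\qquad\tfrac14.\tag{14}$$
All four are at least $1/8$.

Divide each set $[r]\times\{u\}$ into blocks of size $k$, giving $B=N/k$ blocks in total. Each block is a context, and $Q$ is uniform on these contexts. At a block, the first $k$ actions have the bases $\phi_\iota$ of its $k$ indices. Any further actions are copies of the first, so we may assume the learner uses only the first $k$.

For a probability vector $\mu$ on the $N+2$ functions $1/4$, $(f_\iota)$ and $3/4$, write $\Sigma_\mu=\sum_f\mu_f\,f\otimes f$. Every operator constructed so far has this form, and so does every convex combination of them.

In the convex model, add one context for each $\mu$, with $Q$-probability zero. At that context, every action has the following basis: on $[0,1)$ it runs through the $N+2$ functions in increasing order, taking the value $f(w)$ on a half-open interval of length $\mu_f$. By Step 2 this defines a CDF, and its operator is $\Sigma_\mu$. Thus $\mathbb L$ is the set of all $\Sigma_\mu$, which is convex.

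All these bases satisfy Assumption 2. They are at least $1/4$ on $S$, so $\mathcal K^z\ge1/16$.

*Step 4: Eigendecay.* Each $\Sigma_\mu$ has rank at most $N+1$, and $\lambda_1(\Sigma_\mu)\le9/16$. Each $f_\iota$ varies by at most $\alpha$ on $\Omega$. Fact A.1, with the projection onto constants, gives $\sum_{i\ge2}\lambda_i(\Sigma_\mu)\le\alpha^2$.

In Case 1, it follows that $\lambda_i(\Sigma_\mu)\le\tau_i':=2\alpha^2/i$ for $2\le i\le N+1$. Since $g<1$,
$$\sum_{i=2}^{N+1}(\tau_i')^g\le C\alpha^{2g}N^{1-g}=Cc_1^{2g}.$$

In Case 2, $\Sigma_\mu$ is the operator of a CDF basis. Lemma B.1 with a single cell gives $\lambda_{2l+1}(\Sigma_\mu)\le\alpha/l^2$. Together with $\lambda_2\le\alpha^2$, this gives $\lambda_i(\Sigma_\mu)\le\tau_i':=16\alpha/i^2$ for $2\le i\le N+1$. Since $g<1/2$,
$$\sum_{i=2}^{N+1}(\tau_i')^g\le C\alpha^gN^{1-2g}\le Cc_1^g.$$

Set $\tau_i'=0$ for $i>N+1$. Let $\tau_1=1$, and let $\tau_i=\tau_i'+c_12^{-i}$ for $i\ge2$. Then $\lambda_i(\Sigma_\mu)<\tau_i\le1/i$. For small $c_1$,
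$$\sum_i\tau_i^\gamma\le\sum_i\tau_i^g\le1+Cc_1^g\le s_0.$$
This verifies Assumption 4.

*Step 5: Alternatives.* For $\omega\in\{0,\dots,k\}^B$, define $y\in\mathbb R^{r\times P}$ as follows. In block $b$, put $\Delta$ at the $\omega_b$-th index and zero elsewhere. If $\omega_b=0$, the whole block is zero. Each column satisfies $\|y_{\cdot u}\|_2\le\Delta\sqrt{r/k}$.

Let $\xi^u$ be the vector that Lemma E.1 provides for $y_{\cdot u}$, and set
$$\theta_\omega=1+\frac2{\alpha n\bar\psi}\sum_{u,i}\xi_i^u\,\mathbf 1_{E_{ui}}.$$
Because $\sum_i\xi_i^u=0$ for every $u$, we have $\int\theta_\omega\,d\nu=1$ and
$$\langle\theta_\omega-1,f_{(j,u)}\rangle=\frac1n\sum_i\xi_i^uh_{ij}=y_{ju}.\tag{15}$$
By (12) and $N\le2(kT)^{g/(1+g)}$,
$$\|\theta_\omega-1\|_\infty\le\frac{CN\Delta}{\alpha\sqrt{rk}}\le\frac{Cc_2}{c_1}\cdot\frac{N^{\frac{1+g}{2g}}}{\sqrt{kT}}\le\frac{Cc_2}{c_1}.$$
Choose $c_2\le1/12$ so that this is at most $\min\{1,M-1\}$. Every $\theta_\omega$ then satisfies Assumption 1.

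*Step 6: Regret.* We finish with the change-of-measure argument of Auer et al. (2002). Draw $\omega$ uniformly from $[k]^B$. By (13) and (15), every action other than $\omega_b$ loses $L\Delta/2$ at context $b$.

Fix $b$ and the other coordinates of $\omega$. Let $\mathbb P_a$ be the law of the interaction when $\omega_b=a$, for $0\le a\le k$. By (14) and (15), the outcome laws under $\mathbb P_0$ and $\mathbb P_a$ differ only at the pair $(b,a)$. There, their $\chi^2$ divergence, and hence their KL divergence, is at most $16\Delta^2$.

Let $T_{ba}$ count the plays of that pair. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le16\Delta^2\,\mathbb E_0T_{ba}$, and $\sum_a\mathbb E_0T_{ba}=T/B$. The context $x_t$ is independent of the history before round $t$. Applying Pinsker's inequality to that history, and then Jensen's inequality,
$$\frac1k\sum_{a=1}^k\mathbb P_a(a_t=a\mid x_t=b)\le\frac1k+\sqrt{\frac{8\Delta^2T}{Bk}}=\frac1k+\sqrt8\,c_2\le\frac34.$$

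Averaged over $\omega$, the expected regret is therefore at least
$$\frac{L\Delta T}8=\frac{c_2L}8\sqrt{NT}\ge\frac{c_2L}8\,k^{\frac g{2+2g}}\,T^{\frac{1+2g}{2+2g}}.$$
Some $\theta_\omega$ attains at least this average. Since $k\ge\min\{K,T^\kappa\}/2$, the theorem follows. ∎
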